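\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prp}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[teo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\Uh}{\mathcal U_h}
\newcommand{\eps}{\varepsilon}
\newcommand{\bn}{\bar n}

\begin{document}

\title[Complexity of a TS algorithm for parabolic control]{Sharp complexity exponents for a tree structure algorithm in Lipschitz parabolic control with state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study finite horizon control of semilinear parabolic equations with bounded Lipschitz nonlinearities, finitely many scalar controls entering affinely, Lipschitz costs and a possibly non convex state constraint. An error $\eps$ is allowed in the cost and in the constraint. We prove that the tree structure algorithm, with a new multiscale pruning rule, reaches this accuracy with at most $\exp(C\eps^{-\alpha})$ nodes. The exponent $\alpha$ is explicit and $C$ does not depend on the dimension of the state space. For every positive self-adjoint operator whose eigenvalues grow like a positive power, we also prove that no method based on evaluations of the data has a smaller worst-case exponent. This lower bound uses five controls and a nonlocal Lipschitz nonlinearity. For the Dirichlet Laplacian on a smooth bounded domain of dimension $D\le3$, with nonlinearities Lipschitz in $L^2$ and with pointwise state constraints allowed, the exponent is $\alpha=2D/(3D+8)$.
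\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be a real Hilbert space of dimension $d\le\infty$ and let $A$ be a positive self-adjoint operator on $H$. The object of this paper is the controlled system
\begin{equation}\label{dyn}
\begin{cases}
\dot y(s)=-Ay(s)+f(y(s),u(s)),\qquad s\in(0,1],\\
y(0)=x,
\end{cases}
\qquad f(y,u)=\sum_{j=1}^m u_jf_j(y).
\end{equation}
The control is a measurable function with values in a compact set $U\subset\R^m$. A drift is included by keeping one component of $u$ constant. The main examples are reaction-diffusion equations and their semidiscretizations. The cost is
\[
J(u)=\int_0^1\ell(y(s),u(s))\,ds+g(y(1)),
\]
and the state must remain in the set $\{\varphi\ge0\}$, where $\varphi$ is Lipschitz. For $\rho\in\R$ let
\[
v_\rho=\inf\{J(u):\ \varphi(y(s))\ge\rho\ \hbox{ for all } s\in[0,1]\},\qquad \inf\emptyset=+\infty,
\]
so that $v_0$ is the \emph{value function} at $x$. Without a condition such as the inward pointing condition of Soner \cite{S86}, an arbitrarily small change of the constraint can make the value jump. We therefore call $V\in\R\cup\{+\infty\}$ an \emph{$\eps$-solution} if
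\begin{equation}\label{epssol}
v_{-\eps}-\eps\le V\le v_{\eps}+\eps .
\end{equation}
When $\rho\mapsto v_\rho$ is finite and Lipschitz near $0$, this gives $|V-v_0|=O(\eps)$.

The Tree Structure Algorithm (TSA) of Alla, Falcone and Saluzzi \cite{AFS19} carries out Dynamic Programming on the points generated by the discrete dynamics, and merges points which are close. In \cite{AFS20} the same authors adapted it to state constraints. They proved convergence of a time discretization for convex constraints, and left the constrained control of PDEs to future work. The interest of the method for PDEs is that it needs no grid in the state space. However, the full tree with $M$ controls and time step $h$ has $M^{1/h}$ leaves. The merit of the method thus depends on two questions: how many nodes survive the pruning, and can another method do with fewer?

Error estimates for the unconstrained TSA, with merging threshold $h^2$, are proved in \cite{SAF22}. Kirsten and Saluzzi \cite{KS23} reduce the cardinality for bilinear problems and for monotone controls, and observe that merging may be ineffective for general nonlinear dynamics. Deshpande and How \cite{DH26} bound the size of a pruned tree for differentially flat systems, with an exponential dependence on the dimension. Searches in the space of controls avoid a grid in the state space; see \cite{HC19}, and \cite{BGZ22} for state constraints. Matching complexity bounds are known for discounted problems in discrete time on a cube, see Chow and Tsitsiklis \cite{CT89} and Belomestny \cite{B26}. For nonlinear PDEs, the closest estimate that we know is due to Shirikyan \cite{Sh08}. He bounds by $C\eps^{-1}\log(1/\eps)$ the $\eps$-entropy of the states that the Euler equations reach under a bounded set of finite-dimensional forces. An estimate of that order does not improve on the size of the full tree with $h=\eps$.

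We answer both questions for \eqref{dyn}. The precise assumptions are A0--A3 below, and the answer involves three parameters. The eigenvalues of $A$ satisfy $\lambda_i\gtrsim i^\kappa$. The fields $f_j$ are bounded and Lipschitz from $D(A^\sigma)$ to $H$. The costs and the constraint are Lipschitz in a norm of order $\eta\in[\sigma,1)$ in the sense of A2, for instance the norm of $D(A^\eta)$. Define $\alpha$ by
\begin{equation}\label{alpha}
\frac1\alpha=\frac32-\sigma+\kappa\,(2-\sigma-\eta).
\end{equation}
\begin{itemize}
\item The TSA with the pruning rule \eqref{merge} computes a $C\eps$-solution, and a corresponding control, with at most $\exp(C\eps^{-\alpha})$ nodes (Theorems \ref{thm:conv} and \ref{thm:size}). The constant depends neither on $d$ nor on the norm of $A$. No convexity or inward pointing condition is needed.
\item If $\lambda_i\asymp i^\kappa$ with $\kappa>0$, and $d$ is infinite or at least a certain power of $1/\eps$, then every deterministic or randomized algorithm needs $\exp(c\eps^{-\alpha})$ evaluations of the data in the worst case (Theorem \ref{thm:low}). The operator $A$ is the given one. The hard problems have five controls and a nonlocal nonlinearity.
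\end{itemize}
For the Dirichlet Laplacian in $D=1,2,3$ space variables, with $\sigma=0$, the exponents are $2/11$, $2/7$ and $6/17$. They are the same with pointwise state constraints as without constraints.

The main step is to split the controls into few classes, on each of which the Gronwall argument can be run in a Gaussian norm. Several ingredients are borrowed. The classes are counted as by Kolmogorov and Tikhomirov \cite{KT59}. The additional power $1/2$ which the Gaussian norm contributes to \eqref{alpha} is familiar from the entropy of convex hulls \cite{BP90}. The term containing $\kappa$ comes from a Gaussian version of the squeezing argument for attractors \cite{EFNT94}. The dyadic pruning schedule is in the spirit of the logarithmic method for data structures \cite{BS80}, and the benefit of rounding less often is also used in \cite{B26}.

The paper is organized as follows. Section 2 contains the assumptions, the time discretization and two preliminary estimates. The algorithm is described in Section 3, and its convergence is proved in Section 4. We count the nodes in Section 5 and prove the lower bound in Section 6. Section 7 applies the results to reaction-diffusion equations and to ordinary differential equations.

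\section{The finite horizon problem with state constraints}

We write $|\cdot|$ for the norm of $H$ and $|y|_\nu=|A^\nu y|$. Fix $m\ge1$, $L\ge1$, $\kappa\ge0$ and
\[
0\le\sigma\le\eta\le\theta<1 .
\]
The letters $C,c$ denote positive constants which depend only on these six numbers. Our \emph{assumptions} are the following.

\smallskip\noindent
\emph{A0.} $H$ has an orthonormal basis $e_1,e_2,\dots$ with $Ae_i=\lambda_ie_i$ and $\lambda_i\ge i^\kappa/L$. Moreover $|Ax|\le L$.

\smallskip\noindent
\emph{A1.} $U\subset[-1,1]^m$ is compact and nonempty. For $y,z\in D(A^\sigma)$ we have $|f_j(y)|\le L$ and $|f_j(y)-f_j(z)|\le L|y-z|_\sigma$.

\smallskip\noindent
\emph{A2.} $|\cdot|_X$ is a norm on $D(A^\theta)$ such that
\begin{enumerate}
\item[(i)] $L^{-1}|y|_\eta\le|y|_X\le L|y|_\theta$;
\item[(ii)] $|e^{-sA}y|_X+s|Ae^{-sA}y|_X\le L|y|_X$ for all $s>0$;
\item[(iii)] for every real $n\ge1$, the unit ball of $|\cdot|_\theta$ is covered by at most $e^{Ln}$ sets of $X$-diameter at most $Ln^{-\kappa(\theta-\eta)}$.
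\end{enumerate}

\noindent
\emph{A3.} The functions $\ell$, $g$, $\varphi$ are $L$-Lipschitz in $y$ for $|\cdot|_X$, and $\ell$ is $L$-Lipschitz in $u$.

\smallskip
Assumption A2 always holds with $|\cdot|_X=|\cdot|_\eta$, $\theta=\eta$ and $L=2$. Its general form allows us to use the maximum norm (Section 7). We will often use the bound $\|A^\nu e^{-sA}\|\le Cs^{-\nu}$, $0\le\nu\le3$, without mention.

\subsection{The time-discrete scheme}
A \emph{dyadic number} is one of $1,\frac12,\frac14,\dots$. Let $h=1/N$ be dyadic. The \emph{grid times} are $t_i=ih$, and we set $\pi r=h\lfloor r/h\rfloor$. Let $U_h\subset U$ be an $h$-dense subset with $M\le(C/h)^m$ points. Let $\Uh$ be the finite set of $U_h$-valued controls that are constant on each $[t_i,t_{i+1})$. We use the exponential Euler step
\[
\Phi(y,u)=e^{-hA}y+A^{-1}(I-e^{-hA})f(y,u).
\]
The \emph{discrete trajectory} of $u\in\Uh$ is obtained by iterating $\Phi$ from $x$. At grid times $a\le s$ it satisfies
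\begin{equation}\label{mild}
y(s)=e^{-(s-a)A}y(a)+\int_a^se^{-(s-r)A}f(y(\pi r),u(r))\,dr .
\end{equation}
The \emph{exact trajectory} of a measurable control satisfies \eqref{mild} at all times, with $r$ in place of $\pi r$.

We need the following form of Gronwall's lemma. Let $\phi\ge0$ be defined on the grid times of $[a,b]\subset[0,1]$, and let $0\le\nu\le\theta$. Then
\begin{equation}\label{gron}
\phi(s)\le K+C\int_a^s(s-r)^{-\nu}\phi(\pi r)\,dr\ \hbox{ for all } s\quad\Longrightarrow\quad \phi\le C'K .
\end{equation}
To see this, estimate $\max_s e^{-\Lambda s}\phi(s)$, with $\Lambda$ so large that $C\int_0^\infty r^{-\nu}e^{-\Lambda r}dr\le\frac12$.

\begin{lem}\label{lem:reg}
Let $0\le\nu\le\theta$. Exact trajectories satisfy $|y(s)-y(r)|_\nu\le C|s-r|^{1-\nu}$ on $[0,1]$. Discrete trajectories satisfy the same bound at grid times.
\end{lem}

\begin{proof}
For $r<s$ and $\nu\le\mu\le1$, formula \eqref{mild} gives
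\begin{equation}\label{hold}
|y(s)-y(r)|_\nu\le(s-r)^{\mu-\nu}|y(r)|_\mu+C(s-r)^{1-\nu}.
\end{equation}
It is therefore enough to bound $|Ay|$. Since $f$ is bounded, $|y(r)|_\mu\le C$ for $\mu=(1+\sigma)/2$. Let $G_j(r)$ be $f_j(y(r))$ in the exact case and $f_j(y(\pi r))$ in the discrete case. By \eqref{hold} with $\nu=\sigma$, we have $|G_j(r)-G_j(s^-)|\le C(s-r)^{(1-\sigma)/2}$ for $r<s$, where $s$ is a grid time in the discrete case. Now
\begin{align*}
Ay(s)=e^{-sA}Ax&+\sum_j\int_0^su_j(r)Ae^{-(s-r)A}\big(G_j(r)-G_j(s^-)\big)dr\\
&+\sum_j\Big(\int_0^su_j(r)Ae^{-(s-r)A}dr\Big)G_j(s^-).
\end{align*}
The first line is bounded by $C$. The operator in parentheses is diagonal, with entries of modulus at most $1$.
\end{proof}

\subsection{A Gaussian norm}
A \emph{family} is a map $z$ from a finite index set $\mathcal C$ to $D(A^\nu)$. With independent standard Gaussian variables $\gamma_i$, we define the norm
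\[
\|z\|_\nu=\E\max_{k\in\mathcal C}\Big|\sum_i\gamma_i\langle A^\nu z(k),e_i\rangle\Big| .
\]
The \emph{spread} $\Gamma_\nu(z)$ is the norm of the family of differences $z(k)-z(k')$, indexed by $\mathcal C\times\mathcal C$. It is a seminorm, and for every $\bar k\in\mathcal C$
\begin{equation}\label{spread}
\|z-z(\bar k)\|_\nu\le\Gamma_\nu(z)\le2\|z-z(\bar k)\|_\nu .
\end{equation}
Neither quantity increases when $\mathcal C$ is replaced by a subset. We use three more properties.
\begin{enumerate}
\item[(G1)] $\|az\|_\nu\le\max|a|\,\|z\|_\nu$ for $a:\mathcal C\to\R$. A constant family $b$ has norm $\sqrt{2/\pi}\,|b|_\nu$.
\item[(G2)] $\|Bz\|_0\le\|B\|\,\|z\|_0$ for a bounded operator $B$. For a fixed vector $b$ we have $\|f_j(z)-f_j(b)\|_0\le2L\|z-b\|_\sigma$.
\item[(G3)] For $\delta>0$, the set $\mathcal C$ splits into at most $\exp(C\Gamma_\nu(z)^2/\delta^2)$ parts, on each of which $z$ has $|\cdot|_\nu$-diameter at most $\delta$.
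\end{enumerate}
Property (G1) is immediate, and (G3) is Sudakov's minoration \cite[Theorem 7.4.1]{V18}. Property (G2) follows from the Sudakov--Fernique inequality \cite[Theorem 7.2.11]{V18}. This states that $\E\max\xi_k\le\E\max\xi'_k$ for centered Gaussian vectors with $\E(\xi_k-\xi_l)^2\le\E(\xi'_k-\xi'_l)^2$. For the first claim, apply it to the points $\pm z(k)$. For the second, adjoin $b$ to the family, so that one variable vanishes and $\max|\xi_k|\le\max\xi_k+\max(-\xi_k)$.

The next lemma measures the response to an oscillating input.

\begin{lem}\label{lem:osc}
Let $0\le a<s\le1$ and $h\le\tau\le1$. Let $G:[a,s]\to H$ be a measurable function with $|G|\le C$ and $|G(r)-G(r')|\le C(|r-r'|+h)^{1-\sigma}$. Let $w$ range over a finite set of real measurable functions. Put $W(r)=\int_a^rw$ and $Z(r)=\int_a^rW$, and assume $|w|\le C$ and $|W|\le C\tau$. Consider the families
\[
P=\int_a^sw(r)e^{-(s-r)A}G(s)\,dr,\qquad Q=\int_a^sw(r)e^{-(s-r)A}\big(G(r)-G(s)\big)dr .
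\]
Then
\begin{enumerate}
\item[(a)] $\|Q\|_\nu\le C(s-a)^{1-\nu}\tau^{1-\sigma}$ for $0\le\nu\le\theta$;
\item[(b)] $|P|_\theta\le C\tau^{1-\theta}$ for each $w$;
\item[(c)] if in addition $|Z|\le C\tau^2$, then $\|P\|_\sigma\le C\tau^{1-\sigma}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Extend $G$ by $G(a)$ to the left of $a$. Let $\tilde G$ be its piecewise affine interpolant at $s,s-\tau,s-2\tau,\dots$. Then $|G-\tilde G|\le C\tau^{1-\sigma}$, $|\tilde G'|\le C\tau^{-\sigma}$ and $\tilde G(s)=G(s)$. An integration by parts, whose boundary terms vanish, gives
\[
Q=\int_a^sw\,e^{-(s-r)A}(G-\tilde G)\,dr-\int_a^sW\Big[Ae^{-(s-r)A}\big(\tilde G(r)-\tilde G(s)\big)+e^{-(s-r)A}\tilde G'(r)\Big]dr .
\]
By (G1), both integrands have $\|\cdot\|_\nu$-norm at most $C\tau^{1-\sigma}(s-r)^{-\nu}$.

(b) For $\lambda>0$, a direct estimate and an integration by parts give
\[
\Big|\int_a^sw(r)e^{-(s-r)\lambda}dr\Big|\le C\min\{\lambda^{-1},\tau\}\le C\tau^{1-\theta}\lambda^{-\theta}.
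\]

(c) By (G1), the times $r\ge s-\tau$ contribute at most $C\tau^{1-\sigma}$. If $s-\tau>a$, two integrations by parts turn the rest of $P$ into
\[
\Big[W(s-\tau)e^{-\tau A}-Z(s-\tau)Ae^{-\tau A}+\int_a^{s-\tau}Z(r)A^2e^{-(s-r)A}dr\Big]G(s).
\]
Its $\|\cdot\|_\sigma$-norm is at most $C\big(\tau^{1-\sigma}+\tau^2\int_\tau^\infty r^{-2-\sigma}dr\big)\le C\tau^{1-\sigma}$.
\end{proof}

\section{A tree structure with multiscale pruning}

Let $0<\eps\le\frac12$. From now on, $h$ is the largest dyadic number with $h^{1-\theta}\le\eps$. For real $n\ge1$, let $T(n)$ be the smallest dyadic number that is at least $n^{-\kappa}$. Set
\[
\bn=\eps^{-\alpha},\qquad t_*=T(\bn),\qquad\beta=\frac{1-\sigma}2,\qquad E_t=I+(tA)^{-1}.
\]
Since $1/\alpha\ge\kappa(1-\theta)$, we have $t_*\ge h$. The \emph{period} $p_i$ of a level $i\ge1$ is the largest dyadic number $p\le t_*$ such that $t_i$ is an integer multiple of $p$. Two points $\xi,\zeta$ are \emph{close at level $i$} if
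\begin{equation}\label{merge}
\big|E_{p_i}E_{t_*}(\xi-\zeta)\big|_X\le\eps\,(p_i/t_*)^\beta .
\end{equation}
Thus frequent levels have a small tolerance and rare levels a large one. The operators $E_t$ give more weight to the slow modes, in which merging errors accumulate.

We start from $\T^0=\{x\}$. To build $\T^i$, we go through the pairs $(\zeta,u)\in\T^{i-1}\times U_h$ in any order, and treat the candidate $\xi=\Phi(\zeta,u)$ as follows.
\begin{enumerate}
\item If $\varphi(\xi)<0$, the branch is cut, as in \cite{AFS20}.
\item Otherwise, if some node $\zeta'$ already in $\T^i$ is close to $\xi$ at level $i$, we choose one such node and draw the edge $\zeta\to^u\zeta'$.
\item Otherwise we add $\xi$ to $\T^i$, draw the edge $\zeta\to^u\xi$, and call $\zeta$ the \emph{parent} of $\xi$.
\end{enumerate}
Let $\T$ be the disjoint union of the levels. The value function on $\T$ is computed backwards, with $\min\emptyset=+\infty$:
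\begin{equation}\label{DP}
V^N(\zeta)=g(\zeta),\qquad V^i(\zeta)=\min\big\{h\,\ell(\zeta,u)+V^{i+1}(\zeta'):\ \zeta\to^u\zeta'\big\}.
\end{equation}
The minimizing edges define a feedback on the nodes.

Two properties hold by construction. Distinct nodes of $\T^i$ are not close at level $i$. Moreover, every node lies on a discrete trajectory together with its parent and all its earlier ancestors.

\section{A convergence result}

We estimate separately the effects of merging and of the time discretization.

\begin{lem}\label{lem:merge}
Let $u\in\Uh$ have discrete trajectory $y$. Let $\zeta^0=x$ and $\zeta^i=\Phi(\zeta^{i-1},u(t_{i-1}))+\delta_i$ for $1\le i\le k$, where $\delta_i$ is close to $0$ at level $i$. Then $|\zeta^i-y(t_i)|_X\le C\eps$ for $i\le k$.
\end{lem}

\begin{proof}
By A2(ii), the operator $(I+tA)^{-1}=\int_0^\infty e^{-r}e^{-rtA}dr$ has $X$-norm at most $L$. Since
\[
E_t^{-1}=I-(I+tA)^{-1}=tA(I+tA)^{-1},
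\]
the $X$-norm of $e^{-sA/2}E_t^{-1}$ is at most $C(1+s/t)^{-1}$. Hence
\[
|e^{-sA}\delta_i|_X\le C\eps\,(p_i/t_*)^\beta(1+s/p_i)^{-1}(1+s/t_*)^{-1}.
\]
The levels of period $2^{-q}t_*$ are at least $2^{-q}t_*$ apart in time. Therefore
\[
\sum_{j\le i}|e^{-(t_i-t_j)A}\delta_j|_X\le C\eps\sum_{q\ge0}\sum_{l\ge0}\frac{2^{-q\beta}}{(1+l)(1+2^{-q}l)}\le C\eps\sum_{q\ge0}(1+q)2^{-q\beta}\le C\eps .
\]
By \eqref{mild}, A1 and A2(i), the function $\phi(t_i)=|\zeta^i-y(t_i)|_X$ satisfies the hypothesis of \eqref{gron} with $K=C\eps$ and $\nu=\theta$.
\end{proof}

The next estimate is of the kind used to round relaxed controls of PDEs, see \cite{HS13}.

\begin{lem}\label{lem:cons}
Let $y$ be the exact trajectory of a control $u$, and let $\tilde y$ be the discrete trajectory of $\tilde u\in\Uh$. If $|\int_0^s(\tilde u-u)|\le Ch$ for all $s$, then $|\tilde y(t_i)-y(s)|_X\le C\eps$ whenever $|s-t_i|\le h$.
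\end{lem}

\begin{proof}
At a grid time $s$, the difference $\tilde y(s)-y(s)$ is the integral of $e^{-(s-r)A}$ applied to
\[
\sum_j(\tilde u_j-u_j)f_j(y(\pi r))+\big[f(y(\pi r),u)-f(y(r),u)\big]+\big[f(\tilde y(\pi r),\tilde u)-f(y(\pi r),\tilde u)\big].
\]
By Lemma \ref{lem:reg}, the function $G(r)=f_j(y(\pi r))$ is admissible in Lemma \ref{lem:osc}. We apply parts (a) and (b) with $\tau=h$ and a single $w$. The first term then contributes at most $Ch^{1-\theta}$ in the norm $|\cdot|_\theta$. The second contributes at most $Ch^{1-\sigma}$ by Lemma \ref{lem:reg}. Using \eqref{gron} for the third, we get $|\tilde y(t_i)-y(t_i)|_\theta\le Ch^{1-\theta}\le C\eps$. Lemma \ref{lem:reg} and A2(i) complete the proof.
\end{proof}

We also use a theorem of B\'ar\'any and Grinberg \cite{BG81}. Let $S_0,\dots,S_{N-1}$ be subsets of the unit ball of a norm on $\R^q$, each containing $0$ in its convex hull. Then one can choose $w_i\in S_i$ so that all the partial sums $\sum_{i<k}w_i$ have norm at most $2q$.

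\begin{teo}\label{thm:conv}
Assume A0--A3. There is a constant $C_0$, depending only on $m,L,\kappa,\sigma,\eta,\theta$, such that $V^0(x)$ is a $C_0\eps$-solution. If $V^0(x)<\infty$, the control $u^*$ along a minimizing path and its exact trajectory $y^*$ satisfy
\[
|J(u^*)-V^0(x)|\le C_0\eps,\qquad \varphi(y^*(s))\ge-C_0\eps\quad\hbox{for all }s\in[0,1].
\]
\end{teo}

\begin{proof}
In this proof the constants $C$ do not depend on $C_0$.

\emph{a) The lower estimate.} Let $V^0(x)<\infty$, and let $(\zeta^i)$ be a minimizing path. Lemmas \ref{lem:merge} and \ref{lem:cons} give $|y^*(s)-\zeta^i|_X\le C\eps$ for $|s-t_i|\le h$. Since $\varphi(\zeta^i)\ge0$ for $i\ge1$, A3 yields both displayed bounds. They imply $v_{-C_0\eps}\le V^0(x)+C_0\eps$.

\emph{b) The upper estimate.} Let $u$ be a control whose exact trajectory satisfies $\varphi(y)\ge C_0\eps$. Choose a measurable $U_h$-valued function $\hat u$ with $|\hat u-u|\le h$. The set $\{(w,\ell(y(t_i),w)):w\in U_h\}\subset\R^{m+1}$ has diameter at most $C$. Its convex hull contains the mean of $(\hat u,\ell(y(t_i),\hat u))$ over $[t_i,t_{i+1}]$. We subtract this mean and apply the theorem of B\'ar\'any and Grinberg. Together with Lemma \ref{lem:reg}, it gives $\tilde u\in\Uh$ such that
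\[
\sup_s\Big|\int_0^s(\tilde u-u)\Big|\le Ch,\qquad\Big|h\sum_{i<N}\ell(y(t_i),\tilde u(t_i))-\int_0^1\ell(y,u)\,ds\Big|\le C\eps .
\]

Follow $\tilde u$ in the tree, and suppose that the path $\zeta^0,\dots,\zeta^{k-1}$ exists. Apply Lemma \ref{lem:merge} with $\delta_k=0$, and then Lemma \ref{lem:cons}. The next candidate $\xi$ satisfies $|\xi-y(t_k)|_X\le C\eps$. For $C_0$ large this gives $\varphi(\xi)\ge0$, so the branch is not cut. Hence the path reaches level $N$, and $|\zeta^i-y(t_i)|_X\le C\eps$ for all $i$. Its cost is at most $J(u)+C\eps$. Taking the infimum over $u$ gives $V^0(x)\le v_{C_0\eps}+C_0\eps$.
\end{proof}

\begin{rmk}
If the algorithm is run with $\varphi-C_0\eps$ and $v_{2C_0\eps}<\infty$, then $y^*$ satisfies the constraint exactly and $J(u^*)\le v_{2C_0\eps}+2C_0\eps$. Note also that $\rho\mapsto v_\rho$ is monotone. It is therefore differentiable at almost every $\rho$ at which it is finite. At such a $\rho$, the algorithm run with $\varphi-\rho$ computes $v_\rho$ with error $O(\eps)$, the constant now depending on the problem.
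\end{rmk}

\section{The cardinality of the tree}

In this section $y(s)$ denotes the family of the values at time $s$ of the discrete trajectories, indexed by $\Uh$ or by one of its subsets. We first consider one time interval.

\begin{prp}\label{prp:loc}
Let $0<\tau\le t\le1$, and let $a<b$ be grid times with $b-a\le t$. Then $\Uh$ splits into at most $\exp\big(Ct/\tau+C\log^3(2/\tau)\big)$ classes such that, on every nonempty subset of a class,
\begin{equation}\label{loc}
\Gamma_\nu\big(y(b)-e^{-(b-a)A}y(a)\big)\le Ct^{1-\nu}\big(\tau^{1-\sigma}+\Gamma_\theta(y(a))\big),\qquad0\le\nu\le\theta .
\end{equation}
\end{prp}

\begin{proof}
We attach two records to each control. A class consists of the controls with the same records. Integer parts and bounds for vectors of $\R^m$ are meant componentwise.

\emph{a) The first record.} Let $u^{(1)}(s)=\int_a^su$ and $u^{(2)}(s)=\int_a^su^{(1)}$. We record the integer parts of $u^{(1)}/\tau$ and $u^{(2)}/\tau^2$ at the times $a+l\tau\le b$. Note that
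\[
|u^{(1)}(s+\tau)-u^{(1)}(s)|\le\tau,\qquad|u^{(2)}(s+\tau)-u^{(2)}(s)-\tau u^{(1)}(s)|\le\tau^2 .
\]
Thus the entries at one time leave at most $C$ possibilities for those at the next time. There are at most $e^{Ct/\tau}$ first records. If $w$ is a component of the difference of two controls with the same first record, its primitives satisfy
\begin{equation}\label{WZ}
|W|\le3\tau,\qquad|Z|\le4\tau^2\qquad\hbox{on }[a,b].
\end{equation}

\emph{b) The second record.} Let $K=\lceil2\log_2(2/\tau)/(1-\theta)\rceil$, so that $2^{-K(1-\theta)}\le\tau^2$. For $0\le k<K$ and $l\ge0$ set
\[
I_k=(2^{-k-1},2^{-k}]\cap(0,b-a],\qquad \mu_{k,l}(u)=2^k\int_{I_k}u(b-r)(1-2^kr)^l\,dr .
\]
Then $|\mu_{k,l}(u)|\le2^{-l-1}$. We record the integer parts of $4^K\mu_{k,l}(u)$ for $l\le2K$. There are at most $e^{CK^3}$ second records. If $w$ is a component of the difference of two controls with the same second record, then $|\mu_{k,l}(w)|\le\min\{4^{-K},2^{-l}\}$ for all $l$.

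For $r\in I_k$ we have
\[
e^{-rA}=\sum_{l\ge0}(1-2^kr)^lB_{k,l},\qquad B_{k,l}=\frac{(2^{-k}A)^l}{l!}\,e^{-2^{-k}A},\qquad\|AB_{k,l}\|\le2^k(l+1).
\]
The last bound follows from $z^{l+1}e^{-z}\le(l+1)!$. Let $G\in H$ be a fixed vector with $|G|\le L$. We use this expansion for $r>2^{-K}$ and a direct estimate for $r\le2^{-K}$. By (G1), for any finite set of such functions $w$,
\begin{equation}\label{mom}
\begin{aligned}
\Big\|\int_a^bw(r)e^{-(b-r)A}G\,dr\Big\|_\theta
&\le C2^{-K(1-\theta)}+CK\sum_{l\ge0}(l+1)\min\{4^{-K},2^{-l}\}\\
&\le C\tau^2+CK^34^{-K}\le C\tau^2 .
\end{aligned}
\end{equation}

\emph{c) Stability in the Gaussian norm.} Take a subset of a class, and a control $\bar u$ in it with discrete trajectory $\bar y$. Put $z=y-\bar y$, $w_j=u_j-\bar u_j$ and $G_j(r)=f_j(\bar y(\pi r))$. At the grid times $s\in(a,b]$,
\begin{equation}\label{dec}
z(s)=e^{-(s-a)A}z(a)+P(s)+Q(s)+R(s).
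\end{equation}
Here $P(s)$ and $Q(s)$ are the sums over $j$ of the families of Lemma \ref{lem:osc} associated with $(w_j,G_j)$, and
\[
R(s)=\sum_j\int_a^su_j(r)e^{-(s-r)A}\big[f_j(y(\pi r))-f_j(\bar y(\pi r))\big]dr .
\]
If $\tau\ge h$, then \eqref{WZ} and Lemmas \ref{lem:reg} and \ref{lem:osc} give
\begin{equation}\label{PQ}
\|P(s)\|_\sigma\le C\tau^{1-\sigma},\qquad\|Q(s)\|_\nu\le Ct^{1-\nu}\tau^{1-\sigma}.
\end{equation}
If $\tau<h$, then $|w_j|\le6\tau/h$, because $w_j$ is constant on the grid intervals. In this case we apply Lemma \ref{lem:osc} to $(h/\tau)w_j$, with $h$ in place of $\tau$. Since $(\tau/h)h^{1-\sigma}\le\tau^{1-\sigma}$, we obtain \eqref{PQ} again.

By (G1) and (G2),
\begin{equation}\label{Rest}
\|R(s)\|_\nu\le C\int_a^s(s-r)^{-\nu}\|z(\pi r)\|_\sigma\,dr .
\end{equation}
Taking $\nu=\sigma$ in \eqref{dec}--\eqref{Rest} and using \eqref{gron}, we get $\|z(s)\|_\sigma\le C(\tau^{1-\sigma}+\|z(a)\|_\sigma)$. Hence
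\[
\|R(b)\|_\nu\le Ct^{1-\nu}\big(\tau^{1-\sigma}+\|z(a)\|_\theta\big).
\]
Finally, \eqref{mom} gives $\|P(b)\|_\nu\le C\tau^2\le Ct^{1-\nu}\tau^{1-\sigma}$. Now \eqref{loc} follows from \eqref{dec}, \eqref{PQ} and \eqref{spread}.
\end{proof}

Next we use the fact that few modes remember the distant past. Set
\[
\varrho=1-\sigma+\kappa(2-\sigma-\theta),\qquad\hbox{so that}\qquad\frac1\alpha=\varrho+\frac12+\kappa(\theta-\eta).
\]

\begin{prp}\label{prp:glob}
There are constants $K_1,K_2$ with the following property. For every real $n\in[1,\bn]$ and every grid time $b>0$, the set $\Uh$ splits into at most $e^{K_1n}$ classes, on each of which $\Gamma_\theta(y(b))\le K_2n^{-\varrho}$.
\end{prp}

\begin{proof}
Let $t=T(n)\ge h$ and $\tau=t/n$. Then
\[
t/\tau+\log^3(2/\tau)\le Cn,\qquad t^{1-\theta}\tau^{1-\sigma}\le4n^{-\varrho}.
\]
If $b\le t$, the claim follows from Proposition \ref{prp:loc} with $a=0$, since $y(0)=x$ has zero spread. This covers the case $\kappa=0$.

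Let $\kappa>0$, and let $n_0\ge2$ be a constant to be fixed below. For $n\le n_0$ the claim follows from Proposition \ref{prp:loc} with $a=0$ and $t=\tau=1$, provided $K_1\ge C$ and $K_2\ge Cn_0^\varrho$. We continue by induction on $\lceil\log_2n\rceil$.

Let $n>n_0$, $b>t$ and $a=b-t$. The claim for $n/2$ at time $a$ gives at most $e^{K_1n/2}$ classes on which
\[
\Gamma_\theta(y(a))\le\omega:=2^\varrho K_2n^{-\varrho}.
\]
Put $\delta=2^{-\varrho}/6$. Let $\Pi$ be the orthogonal projection on the eigenvectors with $e^{-t\lambda_i}>\delta$. By A0 and $t\ge n^{-\kappa}$, its rank is at most $q=Cn$.

By (G3), each class splits into at most $e^{Cq/\delta^2}$ parts on which $y(a)$ has $|\cdot|_\theta$-diameter at most $\delta\omega/\sqrt q$. A standard Gaussian vector in the range of $\Pi$ has expected length at most $\sqrt q$. Hence $\Gamma_\theta(\Pi y(a))\le\delta\omega$ on each part. Since $\|e^{-tA}(I-\Pi)\|\le\delta$, (G2) gives $\Gamma_\theta(e^{-tA}y(a))\le2\delta\omega$.

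We intersect these parts with the classes of Proposition \ref{prp:loc}. On each intersection,
\[
\Gamma_\theta(y(b))\le2\delta\omega+Ct^{1-\theta}\omega+Cn^{-\varrho},
\]
where $C$ does not depend on $n_0,K_1,K_2$. Fix $n_0$ so that $C\,T(n_0)^{1-\theta}\le\delta$. The right-hand side is then at most $(K_2/2+C)n^{-\varrho}$. The number of classes is at most $\exp(K_1n/2+Cn)$. The induction closes if $K_1$ and $K_2$ are large enough.
\end{proof}

It remains to pass from the spread to the norm in \eqref{merge}.

\begin{lem}\label{lem:cov}
Let $n\ge1$, and let $z$ be a family with $\Gamma_\theta(z)\le\omega$, where $\omega>0$. Its index set splits into at most $e^{Cn}$ parts, on each of which $E_{t_*}^2z$ has $X$-diameter at most
\[
C\omega\,n^{-1/2-\kappa(\theta-\eta)}(1+\bn/n)^{2\kappa}.
\]
\end{lem}

\begin{proof}
Balls and ellipsoids refer to the Hilbert norm $|\cdot|_\theta$. By (G3), the values of $z$ are covered by $e^{Cn}$ balls of radius $\omega n^{-1/2}$. The operator $E_{t_*}$ is diagonal, with entries
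\[
1+(t_*\lambda_i)^{-1}\le1+L(\bn/i)^\kappa\le2L(1+\bn/n)^\kappa\max\{1,n/i\}^\kappa .
\]
So $E_{t_*}^2$ maps the unit ball into $C(1+\bn/n)^{2\kappa}\mathcal E$, where $\mathcal E$ is the ellipsoid with semiaxes $\max\{1,n/i\}^{2\kappa}$.

By comparison of volumes, the projection of $\mathcal E$ on the coordinates $i\le n$ is covered by at most $\prod_{i\le n}3(n/i)^{2\kappa}\le e^{Cn}$ unit balls. Its projection on the other coordinates lies in the unit ball. Thus $e^{Cn}$ balls of radius $2$ cover $\mathcal E$. We apply A2(iii) to each of the resulting balls, and multiply the three counts.
\end{proof}

We can now prove the main result.

\begin{teo}\label{thm:size}
Assume A0--A3, and let $\alpha$ be given by \eqref{alpha}. The tree of Section 3 satisfies
\[
\#\T\le\exp(C\eps^{-\alpha}),
\]
where $C$ depends only on $m,L,\kappa,\sigma,\eta,\theta$. A bound of the same form holds for the number of operations. Here an evaluation of $f,\ell,g,\varphi$ or $|\cdot|_X$, a vector operation, and an application of $e^{-hA}$ or $A^{-1}$ each count as one operation.
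\end{teo}

\begin{proof}
To each node we assign a control in $\Uh$ whose discrete trajectory passes through the node and all its ancestors. Let $C_1\ge1$ be a large constant, to be chosen.

\emph{a) Levels with $p_i=t_*$.} Apply Proposition \ref{prp:glob} with $n=\bn$ and $b=t_i$. Then apply Lemma \ref{lem:cov} with $n=C_1\bn$ to each class. We obtain at most $e^{CC_1\bn}$ parts, on each of which $E_{t_*}^2y(t_i)$ has $X$-diameter at most
\[
CC_1^{-1/2}\,\bn^{-\varrho-1/2-\kappa(\theta-\eta)}=CC_1^{-1/2}\eps .
\]
For $C_1$ large this is at most $\eps$. By \eqref{merge}, each part accounts for at most one node. Hence $\log\#\T^i\le CC_1\bn$.

\emph{b) Levels with $p_i=t=rt_*$, $r<1$.} We count the nodes of $\T^i$ which have a given ancestor at time $a=t_i-t$. On their controls $y(a)$ is constant. Put
\[
\gamma=\frac\beta{2+3\kappa},\qquad n=C_1\max\{1,\bn r^\gamma\},\qquad\tau=t/n .
\]
Proposition \ref{prp:loc} splits these controls into at most $\exp(Cn+C\log^3(2n/h))$ classes, on each of which $\Gamma_\nu(y(t_i))\le Ct^{1-\nu}\tau^{1-\sigma}$ for $\nu=0$ and $\nu=\theta$. Consider $z=E_tE_{t_*}^{-1}y(t_i)$. We have
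\[
E_tE_{t_*}^{-1}=I+(t^{-1}-t_*^{-1})(A+t_*^{-1}I)^{-1},\qquad\|A^\theta(A+t_*^{-1}I)^{-1}\|\le t_*^{1-\theta}.
\]
By (G2), on each class,
\[
\Gamma_\theta(z)\le\Gamma_\theta(y(t_i))+t^{-1}t_*^{1-\theta}\,\Gamma_0(y(t_i))\le Ct_*^{1-\theta}\tau^{1-\sigma}=Cr^{1-\sigma}t_*^{2-\sigma-\theta}n^{-(1-\sigma)} .
\]
Now apply Lemma \ref{lem:cov}, and use $t_*\le2\bn^{-\kappa}$ and $n\ge C_1\bn r^\gamma$. Each class splits into at most $e^{Cn}$ parts, on which $E_{t_*}^2z=E_tE_{t_*}y(t_i)$ has $X$-diameter at most
\[
Cr^{1-\sigma}\,\bn^{-\kappa(2-\sigma-\theta)}\,n^{-(3/2-\sigma)-\kappa(\theta-\eta)}\,r^{-2\kappa\gamma}\le CC_1^{-1/2}\,\eps\,r^{1-\sigma-\gamma(3/2+3\kappa)} .
\]
Since $1-\sigma=2\beta$, this is at most $\eps r^\beta$ for $C_1$ large. Again each part accounts for at most one node. We now fix $C_1$. As $n$ and $1/h$ are at most $C\eps^{-C}$, we have proved that
\begin{equation}\label{rec}
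\#\T^i\le\exp\big(C\bn r^\gamma+C\log^3(1/\eps)\big)\;\#\T^{i-t/h}.
\end{equation}

\emph{c) Conclusion.} The level $i-t/h$ is either $0$ or has period at least $2t$. We iterate \eqref{rec} until we reach level $0$ or a level of period $t_*$. Each dyadic ratio $r$ occurs at most once, and there are at most $\log_2N$ steps. With part a), we obtain for every $i$
\[
\#\T^i\le\exp\Big(C\bn+C\bn\sum_{q\ge1}2^{-q\gamma}+C\log^4(1/\eps)\Big)\le\exp(C\eps^{-\alpha}).
\]
There are $N+1\le C\eps^{-C}$ levels. The construction of the tree and the recursion \eqref{DP} take at most $CM(\#\T)^2$ operations, and $M\le C\eps^{-C}$.
\end{proof}

\begin{rmk}
Take $\varphi\equiv1$. By part b) of the proof of Theorem \ref{thm:conv}, every state of \eqref{dyn} reachable at time $1$ is within $X$-distance $C\eps$ of $\T^N$. Hence the reachable set has $\eps$-entropy at most $C\eps^{-\alpha}$ in the norm $|\cdot|_X$.
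\end{rmk}

\begin{rmk}
If the $f_j$ are constant vectors, the dynamics is linear and the tree has quasi-polynomial size. Indeed, with $a=0$, formula \eqref{dec} reduces to $z(b)=P(b)$. Use only the second record, with $\tau=ch^2$ and $c$ small. By \eqref{mom}, two controls with the same record satisfy $|E_{p_i}E_{t_*}z(t_i)|_X\le Ch^{-2}\tau^2\le\eps h^\beta$, so they lead to close points. Thus $\#\T\le\exp(C\log^3(1/\eps))$ for all costs and constraints satisfying A3.
\end{rmk}

\section{A lower bound for all algorithms}

In this section $A$ and $|\cdot|_X$ are given and satisfy A2. We assume that
\begin{equation}\label{weyl}
i^\kappa/L\le\lambda_i\le Li^\kappa\ \hbox{ for all }i,\qquad\hbox{and either }\kappa>0\ \hbox{ or }\ \kappa=\sigma=0 .
\end{equation}
Let $n$ be a large integer, let $d\ge n^{C}$ with $C$ large enough, and put
\[
T=n^{-\kappa},\qquad\tau=T/n .
\]
We will write $n$ independent numbers into $n$ modes during the last $T$ units of time. For this the system needs a clock which separates times at distance $\tau$ by $c\tau^{1-\sigma}$, the largest amount that Lemma \ref{lem:reg} allows. We build it from lacunary oscillations, in the spirit of Assouad's embedding \cite{A83}.

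\begin{lem}\label{lem:clock}
There are constant vectors $f_1,\dots,f_4$ and a point $x$, all in the span of a set of at most $C\log n$ eigenvectors, with $|f_j|\le1$ and $|Ax|\le1$, for which the following holds. Some control with values in $[-1,1]^4$ has an exact trajectory $Y$ such that
\[
|Y(s)-Y(s')|_\sigma\ge c\,\tau^{1-\sigma}\qquad\hbox{whenever }\tau\le|s-s'|\le T .
\]
\end{lem}

\begin{proof}
If $\kappa=\sigma=0$, take $x=0$, $f_1=e_1$, $f_2=f_3=f_4=0$ and $u_1(s)=(1+\lambda_1s)/(1+L)$. Then $Y(s)=se_1/(1+L)$.

Let $\kappa>0$, $L'=3^\kappa L^2$ and $K=(48L')^2$. The indices $k,l$ below range over the integers $l\ge0$ with $K^l\le n$, and $p\in\{0,1\}$. Put
\[
\omega_l=K^l/T,\qquad a_l=(\omega_l\tau)^{(1-\sigma)/4}.
\]
Then $\omega_l\tau\le1$ and $\sum_la_l\le C$. Let $e_{l,p}$ be the eigenvector of index $\lceil(L\omega_l)^{1/\kappa}\rceil+p$. By \eqref{weyl}, its eigenvalue $\lambda_{l,p}$ lies in $[\omega_l,L'\omega_l]$. These eigenvectors are distinct because $K>L'$. Define
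\[
\psi_{l,p}(s)=a_l\omega_l^{-1}\cos(\omega_ls-p\pi/2),\qquad q_{l,p}=\psi_{l,p}'+\lambda_{l,p}\psi_{l,p}.
\]
The function $q_{l,p}$ is a sinusoid of frequency $\omega_l$ and amplitude at most $2L'a_l$.

We index the four channels by $(j,p)\in\{0,1\}^2$. With congruences taken modulo $2$, set
\[
f_{j,p}=c_0\sum_{l\equiv j}a_le_{l,p},\qquad u_{j,p}=c_0\sum_{l\equiv j}q_{l,p}.
\]
Let $\chi_{l,p}$ be the bounded solution on $\R$ of $\chi'+\lambda_{l,p}\chi=\sum_{k\equiv l}q_{k,p}$. Then $Y=c_0^2\sum_{l,p}a_l\chi_{l,p}e_{l,p}$ is the trajectory starting at $x=Y(0)$. Since $\lambda_{l,p}|\chi_{l,p}|\le C$, the required bounds on $f$, $u$ and $Ax$ hold for a small constant $c_0$.

The function $\chi_{l,p}$ is the sum of $\psi_{l,p}$ and of one sinusoid for each $k\equiv l$, $k\ne l$. This sinusoid has frequency $\omega_k$ and amplitude at most $2L'a_k/\max\{\omega_k,\omega_l\}$.

Let $\Delta=|s-s'|\in[\tau,T]$, and choose $l$ with $1/K<\omega_l\Delta\le1$. Between $s$ and $s'$, the pair $(\psi_{l,0},\psi_{l,1})$ moves by $2a_l\omega_l^{-1}\sin(\omega_l\Delta/2)\ge0.9\,a_l\Delta$. So one of its components, say $\psi_{l,p}$, changes by at least $a_l\Delta/2$. The other terms of $\chi_{l,p}$ change by at most
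\[
\sum_{k>l,\ k\equiv l}\frac{4L'a_k}{\omega_k}+\sum_{k<l,\ k\equiv l}\frac{2L'a_k\omega_k\Delta}{\omega_l}
\le\frac{8L'a_l}{K^{3/2}\omega_l}+\frac{4L'a_l\Delta}{K^2}\le\frac{12L'}{K^{1/2}}\,a_l\Delta=\frac{a_l\Delta}4 .
\]
Therefore
\[
|Y(s)-Y(s')|_\sigma\ge c\,\omega_l^\sigma a_l^2\Delta\ge c\,\omega_l^{\sigma-1}a_l^2=c\,\tau^{1-\sigma}(\omega_l\tau)^{-(1-\sigma)/2}\ge c\,\tau^{1-\sigma}.\qedhere
\]
\end{proof}

\begin{prp}\label{prp:pack}
There is a system \eqref{dyn} satisfying A0 and A1, with the given operator $A$ and $U=[-1,1]^5$, which can reach at time $1$ at least $2^n$ points with mutual $|\cdot|_\eta$-distances larger than $cn^{-1/\alpha}$.
\end{prp}

\begin{proof}
Take the clock of Lemma \ref{lem:clock}, and let $\Pi$ be the orthogonal projection on the eigenvectors that it uses. For $n$ large, we can choose $n$ other eigenvectors $b_1,\dots,b_n$ with indices in $(n,3n]$. Their eigenvalues lie between $c/T$ and $C/T$.

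Let $s_i=1-i\tau$ for $i=1,\dots,n$. The points $Y(s_i)$ have mutual $|\cdot|_\sigma$-distances at least $2r$, where $r=c\tau^{1-\sigma}\le1$. Define
\[
f_5(y)=\sum_{i=1}^n\big(r-|\Pi y-Y(s_i)|_\sigma\big)_+\,b_i .
\]
The terms are $1$-Lipschitz and are nonzero on disjoint open sets. Hence $f_5$ is bounded by $1$ and is $1$-Lipschitz from $D(A^\sigma)$ to $H$. It does not act on the clock, since $\Pi f_5=0$.

By Lemma \ref{lem:reg}, there is $c'\in(0,1)$ such that $|Y(s)-Y(s_i)|_\sigma\le r/2$ on $[s_i,s_i+c'\tau]$. Given $\xi\in[-1,1]^n$, let $u_5=\xi_i$ on this interval for each $i$, and $u_5=0$ elsewhere. Then
\[
y(1)=Y(1)+\sum_{i=1}^n\xi_i\delta_ib_i,\qquad\delta_i\ge c\,\tau^{2-\sigma},
\]
where the $\delta_i$ do not depend on $\xi$. In the norm $|\cdot|_\eta$, the reachable set thus contains an $n$-dimensional cube of half-side $a=cT^{-\eta}\tau^{2-\sigma}$.

The unit ball of $\R^n$ has volume at most $(2\pi e/n)^{n/2}$. So a maximal subset of the cube with mutual distances larger than $a\sqrt n/5$ has at least $2^n$ points. Finally,
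\[
a\sqrt n=c\,n^{\kappa\eta-(1+\kappa)(2-\sigma)+1/2}=c\,n^{-1/\alpha}.\qedhere
\]
\end{proof}

The last step is the classical argument of the hidden well, see \cite{NY83}.

\begin{teo}\label{thm:low}
Assume A2 and \eqref{weyl}. Let $\eps\le c$ and $\eps^{-C}\le d\le\infty$. There is a system \eqref{dyn} satisfying A0 and A1, with the given operator $A$ and $U=[-1,1]^5$, for which the following holds with $\ell\equiv0$ and $\varphi\equiv1$.

Suppose that a randomized algorithm knows all the data except $g$, and evaluates $g$ at no more than $q$ adaptively chosen points. Suppose that, for every $g$ satisfying A3, it returns an $\eps$-solution with probability at least $2/3$. Then $q\ge\exp(c\eps^{-\alpha})$.
\end{teo}

\begin{proof}
Take $n=\lfloor c\eps^{-\alpha}\rfloor$, with $c$ so small that Proposition \ref{prp:pack} gives reachable points $z_1,\dots,z_{2^n}$ at mutual distances larger than $6\eps$. Let $g_0=0$ and
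\[
g_k(y)=-\big(3\eps-|y-z_k|_\eta\big)_+,\qquad k=1,\dots,2^n .
\]
These functions satisfy A3 by A2(i), and they have disjoint supports. The constraint is inactive, so an $\eps$-solution is within $\eps$ of the value. The value is $0$ for $g_0$ and $-3\eps$ for the other $g_k$.

Run the algorithm on $g_0$. For some $k\ge1$, it evaluates a point in the support of $g_k$ with probability at most $q2^{-n}$. Outside this event, the runs on $g_0$ and on $g_k$ with the same random choices coincide. Hence on $g_k$ the output is at least $-\eps$ with probability at least $2/3-q2^{-n}$. Such an output is wrong, so this probability is at most $1/3$. It follows that $q\ge2^n/3$.
\end{proof}

\section{Examples}

\subsection{Reaction-diffusion equations with pointwise constraints}
Let $\mathcal O\subset\R^D$, $D\le3$, be a smooth bounded domain. Consider
\[
\partial_sy=\Delta y+\sum_{j=1}^mu_j(s)F_j(\xi,y)\quad\hbox{for }\xi\in\mathcal O,\qquad y=0\quad\hbox{on }\partial\mathcal O,
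\]
with initial datum in $H^2\cap H^1_0$. The $F_j$ are measurable, bounded and uniformly Lipschitz in $y$. Take $H=L^2(\mathcal O)$ and $A=-\Delta$. Then A1 holds with $\sigma=0$, and Weyl's law gives \eqref{weyl} with $\kappa=2/D$.

Let $|\cdot|_X$ be the maximum norm, $\eta=0$ and $D/4<\theta<1$. Then A2(i) follows from the embeddings $D(A^\theta)\subset H^{2\theta}\subset L^\infty\subset L^2$. Property A2(ii) holds because the Dirichlet heat semigroup is analytic \cite{St74} and exponentially stable in the maximum norm. Property A2(iii) is the theorem of Birman and Solomyak that the $n$-th entropy number of the embedding $H^{2\theta}\subset L^\infty$ is $O(n^{-2\theta/D})$, see \cite{BS67} and \cite[Section 3.3]{ET96}.

Assumption A3 now allows $\varphi(y)=\inf_\xi\psi(\xi,y(\xi))$ for any bounded $\psi$ that is uniformly Lipschitz in its second variable. This includes pointwise upper and lower bounds on the state. One can also remove obstacles in the state space, by taking a minimum with further Lipschitz functions. Theorems \ref{thm:conv} and \ref{thm:size} give a $C\eps$-solution with
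\[
\log\#\T\le C\eps^{-2D/(3D+8)} .
\]
For comparison, a full tree with at least two controls and $h\le\eps$ has $\log\#\T\ge c/\eps$. A minimal $\eps$-net in $L^2$ for a ball of $D(A)$ has logarithmic cardinality of order $\eps^{-D/2}$.

By Theorem \ref{thm:low}, the exponent $2D/(3D+8)$ is sharp over the bounded Lipschitz maps $f_j:L^2\to L^2$, even without constraints. We do not claim that it is sharp within the subclass of local nonlinearities $F_j(\xi,y(\xi))$.

\subsection{Gradient nonlinearities}
Let the $F_j$ also depend on $\nabla y$, still in a bounded and Lipschitz way. Let the costs and the constraint be Lipschitz in $H^1_0$. We can take $\sigma=\eta=\theta=\frac12$ in any dimension $D$, and \eqref{alpha} gives $\alpha=D/(D+2)$.

\subsection{Ordinary differential equations}
Consider $\dot y=F(y,w)$ in $\R^d$, where $w$ takes finitely many values $w_1,\dots,w_m$, as in the tree of \cite{AFS20}. Let $F$ and the costs be bounded, and let all the data be Lipschitz in the Euclidean norm. Translate $x$ to $0$, and let $R$ be the projection on a ball centered at $0$ that contains all trajectories. Take $A=I$ and $f_j(y)=F(y,w_j)+R(y)$, and let $U$ be the canonical basis of $\R^m$. Then $\kappa=\sigma=\eta=\theta=0$, and $\log\#\T\le C\eps^{-2/3}$ in every dimension. Up to constants, \eqref{merge} reads $|\xi-\zeta|\le\eps\,p_i^{3/2}$.

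The constant threshold $h^2$ does not give this bound. Take $\dot s=1$ and $\dot z=wb(s)$ with $w=\pm1$, starting at the origin. Let $b$ be affine between grid times, with $b(t_{2i})=0$ and $b(t_{2i-1})=he_i$. Then $b$ is $1$-Lipschitz. Distinct nodes on a level of the explicit Euler tree are at least $2h^2$ apart, so $2^{1/(2h)}$ leaves survive.

\section{Conclusions}

We have determined, up to a constant factor in its logarithm, the worst-case cost of computing an $\eps$-solution of a state constrained parabolic control problem with Lipschitz data, under A0--A3 and \eqref{weyl} and with five controls allowed. The TSA attains this cost when its merging tolerance depends on the time level and gives more weight to the slow modes. For the Dirichlet Laplacian in at most three space variables, with nonlinearities Lipschitz in $L^2$, pointwise and non convex constraints do not change the exponent.

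The results are asymptotic. The constants have not been optimized, and we have not tested the pruning rule numerically. The sharp exponent for local nonlinearities and the case of hyperbolic equations are not settled here.

\end{document}
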